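\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{\bf A short proof of identification in competing risks models with an endogenous treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyhum, Florens and Van Keilegom showed that a discrete instrument identifies the structural quantiles of a censored competing risks model up to a threshold, which is itself identified. This note gives a short, self-contained proof. The identifying equations are sums of functions of one variable each, so Rolle's theorem can take the place of a global inverse function theorem. Censoring is handled by the quotient rule, without hazard rates. The argument removes a continuity assumption and extends the rank condition from binary treatments to any number of treatment levels. We also observe that the completeness condition in the original statement is too strong to be satisfied, and we prove the theorem under a satisfiable consequence of it.
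\end{abstract}

\section{Introduction}

The effect of a treatment on the time to an event can be obscured in three ways. Subjects may select their own treatment, follow-up may stop early, and another event may occur first. \citet{BFV}, henceforth BFV, study these problems together by means of a categorical instrument. Their Theorem 3.1 identifies a threshold $u_Y$ and all structural quantiles of order $u<u_Y$. It assumes either a completeness condition (G) or, for a binary treatment and a binary instrument, a rank condition (G').

The quantiles solve a nonlinear system, and the difficulty is to show that there is no other solution. For this step BFV refer to earlier work. We prove it directly, using the fact that the system is a sum of curves in $\R^K$, one for each treatment level. Two solutions would give chords of these curves that add up to zero. In a square system the chords then lie in a common hyperplane, and by Rolle's theorem each curve has a tangent vector in that hyperplane. These tangent vectors form a singular Jacobian matrix, which (G') forbids.

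Earlier uniqueness proofs take longer routes. Under (G'), BFV invoke Theorem 2 of \citet{CH05}, which rests on a global inverse function theorem of Hadamard type. Its extension in \citet{CH13} uses the univalence theorems of \citet{MC}. For a binary treatment, \citet{VX} difference the two equations and recover a counterfactual mapping from the monotonicity properties of the resulting functions. \citet{Feng} follows a monotone solution path from a known point. He needs full rank only along that path, but assumes continuous differentiability. Our argument works at one quantile at a time and uses no inversion theorem, local or global, no continuation, and no continuity of the Jacobian.

Several ingredients are borrowed. Mean value theorems are a classical source of injectivity criteria; see \citet{FMR}. In general they require a larger class of matrices than the Jacobians to be nonsingular, and our observation is that no enlargement is needed in this model. Condition (G), and the idea of integrating the density along a perturbation, come from \citet{CH05} and \citet{FFV}; see also \citet{BFV22}. The censoring step reproves the identifiability underlying the estimator of \citet{KM}, and then applies the usual inverse probability weights, as do \citet{BTV}. The system of equations and the description of $u_Y$ as an exit time are those of BFV.

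Condition (G) calls for a warning. It allows so many test functions that no model with $u_Y>0$ satisfies it. We do not use this fact to dispose of that half of the theorem. Instead, we derive from each of (G) and (G') the same satisfiable condition (R), and prove identification under (R).

Section \ref{sec.model} sets up the model and Section \ref{sec.ident} contains the whole proof. Section \ref{sec.conc} concludes. The Appendix, on which the proof does not depend, discusses the wording of (G).

\section{The model}\label{sec.model}

\subsection{Structural model}

The treatment $Z$ has support $\{1,\dots,L\}$ and the instrument $W$ has support $\{1,\dots,K\}$. A subject fails at time $T\in\R_+$ from cause $E\in\{1,2\}$, and $C\in\R_+$ is a censoring time. One observes $(Y,\delta E,Z,W)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. A \emph{cell} is an event $\{Z=z,W=w\}$ of positive probability.

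Put $T^1=T$ if $E=1$ and $T^1=\infty$ otherwise. The model is $T^1=\varphi_Z(U)$, under the following assumptions of BFV. (We drop their superscript $1$ on $\varphi_z$ and related symbols.)
\begin{itemize}
\item[\textbf{(M)}]
\begin{itemize}
\item[(i)] For some $p_z\in(0,1)$, the function $\varphi_z:[0,1]\to[0,\infty]$ is finite, continuous and strictly increasing on $[0,p_z)$, and infinite on $(p_z,1]$.
\item[(ii)] $U$ is uniform on $[0,1]$ and independent of $W$.
\item[(iii)] In each cell, $U$ has a density which is positive on an interval $[0,u_{z,w})$ and zero beyond it.
\end{itemize}
\item[\textbf{(C1)}] In each cell, $C$ and $(T,E)$ are independent.
\item[\textbf{(C2)}] The upper end of the support of $C$ in the cell $\{Z=z,W=w\}$ is a value $c_z\in[0,\infty]$ that does not depend on $w$.
\end{itemize}
The value $\varphi_z(p_z)$ is immaterial and we set it to $\infty$. A \emph{structure} consists of functions $\varphi_z$ and a law of $(U,T,E,C,Z,W)$ with these properties.

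\subsection{Quantities of interest}

Let $t_z$ be the upper end of the support of $T$ given $\{E=1,Z=z\}$, and set
$$y_z=\min(t_z,c_z),\qquad B=\prod_{z=1}^L[0,y_z),\qquad \varphi(u)=(\varphi_z(u))_{z=1}^L.$$
As in Section 3.4 of BFV, the threshold is the level at which $\varphi$ leaves the box $B$:
$$u_Y=\min_z\,\inf\{u:\varphi_z(u)\ge y_z\}.$$
Thus $u_Y\le\min_zp_z$, and $\varphi(u)\in B$ for $u<u_Y$. If $u_Y>0$, then any $z$ attaining the minimum has left limit
\begin{equation}\label{exit}
\varphi_z(u_Y-)=y_z.
\end{equation}
This follows from continuity when $u_Y<p_z$, and from $y_z\le t_z\le\varphi_z(p_z-)$ when $u_Y=p_z$.

\section{Identification}\label{sec.ident}

Fix two structures that give the observables the same law, and mark the second one with tildes. We must show that $\tilde u_Y=u_Y$ and that $\tilde\varphi=\varphi$ on $[0,u_Y)$.

\subsection{System of equations}

For each treatment level, define a curve in $\R^K$ by
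$$F_z(t)=\big(\P(T^1\le t,\,Z=z\mid W=w)\big)_{w=1}^K,\qquad t\in\R_+.$$
For $u<u_Y$, the events $\{T^1\le\varphi_Z(u)\}$ and $\{U\le u\}$ coincide by (M)(i). Hence (M)(ii) gives
\begin{equation}\label{system}
\sum_{z=1}^LF_z(\varphi_z(u))=(u,\dots,u)^\top .
\end{equation}

\subsection{The role of censoring}

\begin{Lemma}\label{lem.cens}
Either $u_Y=\tilde u_Y=0$, or both are positive. In the second case, $\tilde y_z=y_z$ and $\tilde F_z=F_z$ on $[0,y_z)$ for every $z$.
\end{Lemma}

\begin{proof}
Write $\P_{z,w}$ for probability given a cell, and put $S(s)=\P_{z,w}(T\ge s)$ and $Q(s)=\P_{z,w}(C\ge s)$. By (C1),
\begin{equation}\label{obs}
\P_{z,w}(Y\in ds,\,\delta E=j)=Q(s)\,\P_{z,w}(T\in ds,\,E=j),\qquad j=1,2.
\end{equation}
By (C2), $Q$ is positive below $c_z$ and zero above it. By (M)(i) and (iii), the law of $T$ given $\{E=1,Z=z\}$ has no atoms, is carried by $(\varphi_z(0),t_z)$, and gives mass to every open subinterval of it. Therefore, for $t\ge0$,
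$$\P(Y>t,\,\delta E=1,\,Z=z)>0\iff\max(t,\varphi_z(0))<y_z.$$
Now $u_Y>0$ exactly when $\varphi_z(0)<y_z$ for all $z$. So the observables reveal whether $u_Y>0$ (take $t=0$), and in that case they reveal each $y_z$.

Next fix a cell. The function $H(s)=\P_{z,w}(Y\ge s)$ and the measures \eqref{obs} are the same in both structures, so
$$QS=\tilde Q\tilde S=H\qquad\text{and}\qquad Q\,dS=\tilde Q\,d\tilde S.$$
Division gives $dS/S=d\tilde S/\tilde S$ on the interval $\{H>0\}$. For $t$ in this interval, the quotient rule for Stieltjes integrals yields
$$\frac{S(t)}{\tilde S(t)}-1=\int_{[0,t)}\frac{\tilde S(s)\,dS(s)-S(s)\,d\tilde S(s)}{\tilde S(s)\,\tilde S(s+)}=0.$$
Thus $Q=\tilde Q$ on $\{H>0\}$, a set which contains $Y$ almost surely. For $t<y_z$, equation \eqref{obs} gives
$$\P_{z,w}(T^1\le t)=\int_{[0,t]}\frac{\P_{z,w}(Y\in ds,\,\delta E=1)}{Q(s)},$$
and the right side is the same in both structures. Multiplying by the observed probability $\P(Z=z\mid W=w)$ finishes the proof.
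\end{proof}

\subsection{The role of the instrument}

We need only one property of the instrument, and only in the first structure.
\begin{itemize}
\item[\textbf{(R)}] Let $\theta\in B$ and $\eta=\varphi(u)$, where $0<u<u_Y$. Then the chords $F_z(\theta_z)-F_z(\eta_z)$, taken over those $z$ for which $\theta_z\ne\eta_z$, are linearly independent.
\end{itemize}
We now check that it follows from either condition of BFV. Write $f_z=F_z'$. Each condition presupposes that the derivatives appearing in it exist, one-sidedly at left endpoints. The rank condition is
\begin{itemize}
\item[\textbf{(G')}] $K=L$, and the matrix $G(\xi)=\big(f_1(\xi_1),\dots,f_L(\xi_L)\big)$ is nonsingular for every $\xi\in B$.
\end{itemize}
BFV also require that $K=L=2$ and that $U$ have a continuous density in each cell. We use neither requirement.

\begin{Lemma}\label{lem.rolle}
(G') implies (R).
\end{Lemma}

\begin{proof}
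Let $d_z=F_z(\theta_z)-F_z(\eta_z)$ if $\theta_z\ne\eta_z$, and $d_z=f_z(\eta_z)$ otherwise. If these $L$ vectors of $\R^L$ are linearly dependent, some $v\ne0$ is orthogonal to all of them. When $\theta_z\ne\eta_z$, the real function $v^\top F_z$ takes the same value at $\theta_z$ and $\eta_z$, so Rolle's theorem gives a point $\xi_z$ between them with $v^\top f_z(\xi_z)=0$. When $\theta_z=\eta_z$, the same holds with $\xi_z=\eta_z$. Then $\xi\in B$ and $v^\top G(\xi)=0$, a contradiction.
\end{proof}

To state the completeness condition, let $\mathcal P$ be the set of families $\Delta=(\Delta_z)_{z=1}^L$ of nonnegative differentiable functions on $[0,u_Y)$ with $\varphi_z+\Delta_z<y_z$ and $\varphi_z'+\Delta_z'>0$. For $\mu\in[0,1]$, define the vector
$$g_{\mu,\Delta}(u,z)=\big(\varphi_z'(u)+\mu\Delta_z'(u)\big)\,f_z\big(\varphi_z(u)+\mu\Delta_z(u)\big)\in\R^K.$$
\begin{itemize}
\item[\textbf{(G)}] For each $\Delta\in\mathcal P$: if real numbers $\rho_\mu(z,u)$ satisfy
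\begin{equation}\label{complete}
\int_0^1\sum_{z=1}^L\rho_\mu(z,u)\,g_{\mu,\Delta}(u,z)\,d\mu=0\quad\text{for all }u\in[0,u_Y),
\end{equation}
then, for all $z$ and $u\in[0,u_Y)$, we have $\rho_\mu(z,u)=0$ for almost every $\mu$.
\end{itemize}
The Appendix explains the placement of the quantifiers, and shows that the literal wording of BFV covers no additional structure.

\begin{Lemma}\label{lem.G}
(G) implies (R).
\end{Lemma}

\begin{proof}
Choose $\Delta\in\mathcal P$ with $\varphi_z(0)+\Delta_z(0)>\max(\theta_z,\eta_z)$ for all $z$. For large $n$, one can take $\Delta_z(x)=n+x$ if $y_z=\infty$, and $\Delta_z(x)=\big(1-\frac{1-x}{n}\big)(y_z-\varphi_z(x))$ otherwise.

Suppose that $\sum_zr_z\,(F_z(\theta_z)-F_z(\eta_z))=0$. Let $\chi_z(s)=I(s\le\theta_z)-I(s\le\eta_z)$, and set
$$\rho_\mu(z,0)=\frac{r_z\,\Delta_z(0)\,\chi_z\big(\varphi_z(0)+\mu\Delta_z(0)\big)}{\varphi_z'(0)+\mu\Delta_z'(0)},\qquad 0<\mu\le1,$$
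with $\rho=0$ elsewhere. The denominator is positive by the definition of $\mathcal P$. At $u=0$, the substitution $s=\varphi_z(0)+\mu\Delta_z(0)$ turns the integral in \eqref{complete} into
$$\sum_zr_z\int_{\varphi_z(0)}^{\varphi_z(0)+\Delta_z(0)}\chi_z(s)f_z(s)\,ds=\sum_zr_z\,(F_z(\theta_z)-F_z(\eta_z))=0.$$
Here we used that $F_z$ vanishes on $[0,\varphi_z(0)]$, and that an everywhere differentiable monotone function is the integral of its derivative \citep[Theorem 7.21]{Rudin}. By (G), $\rho_\mu(z,0)=0$ for almost every $\mu$. If $\theta_z\ne\eta_z$, then $\chi_z$ is nonzero on an open subinterval of the range of integration, because $\eta_z>\varphi_z(0)$. Hence $r_z=0$.
\end{proof}

\subsection{Point identification}

Assume (R). By Lemma \ref{lem.cens}, we may suppose that $m=\min(u_Y,\tilde u_Y)$ is positive and that the two structures share the box $B$ and the curves $F_z$ on it. For $0<u<m$, both $\varphi(u)$ and $\tilde\varphi(u)$ lie in $B$. Subtracting the two versions of \eqref{system} gives
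$$\sum_{z=1}^L\big(F_z(\tilde\varphi_z(u))-F_z(\varphi_z(u))\big)=0.$$
A nonempty family of independent vectors cannot sum to zero, so (R) forces $\tilde\varphi(u)=\varphi(u)$. By continuity this also holds at $u=0$.

If $u_Y<\tilde u_Y$, then for $z$ as in \eqref{exit} we obtain the contradiction
$$y_z=\varphi_z(m-)=\tilde\varphi_z(m-)\le\tilde\varphi_z(m)<y_z.$$
The case $\tilde u_Y<u_Y$ is excluded in the same way. We have proved the following statement, which contains Theorem 3.1 of BFV.

\begin{Theorem}\label{main}
Suppose that (M), (C1) and (C2) hold, together with one of (G), (G') and (R). Then the law of $(Y,\delta E,Z,W)$ determines $u_Y$, and it determines $(\varphi_z(u))_{z=1}^L$ for every $u\in[0,u_Y)$.
\end{Theorem}

\section{Conclusion}\label{sec.conc}

With a categorical treatment, the instrumental quantile equations separate across treatment levels, and global uniqueness becomes a matter of one-variable calculus. Lemma \ref{lem.rolle} does not involve censoring or competing risks, so it applies equally to the ordinary instrumental quantile model on a box. When $K>L$, it can be applied to any fixed set of $L$ rows of $G$ that is nonsingular throughout $B$, and (R) again follows. The argument does not extend as it stands to continuous treatments, since the existence of the vector $v$ depends on finite dimension.

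\appendix

\section{Appendix: On the completeness condition}

\subsection{The quantifiers}

In the printed version of (G), the premise is that \eqref{complete} holds for all $\Delta\in\mathcal P$, and the conclusion is that $\rho_\mu\equiv0$ for every $\mu$. Taken literally, this fails in every structure, as $\rho_\mu\equiv I(\mu=0)$ shows. So the literal statement asserts nothing beyond Theorem \ref{main}.

If the conclusion is relaxed to almost every $\mu$ while ``for all $\Delta$'' stays in the premise, the condition no longer gives identification. To see this, let $U,Z,W,C$ be independent, with $Z$ uniform on $\{1,2\}$ and $C$ exponential. Take $p_z=1/2$ and $\varphi_z(u)=-\log(1-2u)$ for $u<1/2$, and let $T=U$ when $E=2$. Then $y_z=\infty$, $u_Y=1/2$, and every entry of $f_z(t)$ equals $e^{-t}/4$.

Suppose that \eqref{complete} holds for all $\Delta\in\mathcal P$. Fix $z$, $u<u_Y$ and $d>0$. Apply \eqref{complete} with $\Delta_z(x)=d(1+x-u)$ and with $\Delta_z(x)=d$, the other component of $\Delta$ being zero, and subtract. The result is
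$$\int_0^1\mu\,\rho_\mu(z,u)\,e^{-\mu d}\,d\mu=0\qquad\text{for all }d>0.$$
By uniqueness of Laplace transforms, $\rho_\mu(z,u)=0$ for almost every $\mu$. So this version of the condition holds.

Now put $h_z(u)=u+(-1)^zu(1-u)/2$, $\tilde U=h_Z^{-1}(U)$ and $\tilde\varphi_z=\varphi_z\circ h_z$. Since $h_z'\ge1/2$ and $h_1(u)+h_2(u)=2u$, this defines a structure. It has the same $(T,E,C,Z,W)$, and the same computation shows that it satisfies the condition too. Yet $\tilde\varphi(u)\ne\varphi(u)$ for $0<u<1/2$. This is why (G) has to be read for each $\Delta$ separately.

\subsection{Satisfiability}

Even when read for each $\Delta$, condition (G) fails whenever $u_Y>0$. Take $\Delta$ as in the proof of Lemma \ref{lem.G}, and let
$$\rho_\mu(1,0)=\frac{q(\mu)}{\varphi_1'(0)+\mu\Delta_1'(0)},\qquad 0<\mu\le 1,$$
with $\rho=0$ elsewhere, where $q$ is a polynomial of degree at most $K$. Then \eqref{complete} imposes $K$ linear equations on $K+1$ coefficients, so it has a nonzero solution.

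Condition (R) retains only the step functions used in Lemma \ref{lem.G}, and it can be satisfied. By Lemma \ref{lem.rolle}, it holds in both simulation designs of BFV, where $G$ is triangular with positive diagonal. For any $K\ge L$, it holds whenever the averaged Jacobians $\int_0^1G(\eta+\mu(\theta-\eta))\,d\mu$ have rank $L$, because the $z$th chord is $\theta_z-\eta_z$ times the $z$th column of this matrix.

\end{document}
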